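\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\title{A necessary and sufficient condition for the conjugation formula\\ of set-valued convex compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathscr{G}}
\renewcommand{\P}{\mathscr{P}}
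\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\inte}{int}
\newcommand{\of}[1]{\left(#1\right)}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\begin{document}
\maketitle

\begin{abstract}
We determine the convex set-valued functions $G$ for which the conjugate of $F\circ G$ obeys the chain rule for every convex scalarly lower semicontinuous $F$. The criterion consists of a semicontinuity property of $G^{-1}$ and two geometric properties of the range of $G$, the main one being weak compactness near the boundary. It is necessary and sufficient when the intermediate space is a Fr\'echet space with an arbitrary ordering cone, or a complete locally convex space with a solid cone. It strictly weakens the assumptions of Ararat's conjugation theorem and covers cases in which the infimum in the chain rule is not attained. For closed functions from a Banach space into an infinite-dimensional $L^p$ space with $1<p\leq\infty$, it reduces to openness of the range.\\[5pt]
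\textbf{Keywords and phrases:} set-valued function, composition, conjugation, duality gap, weak compactness, boundary ray\\[5pt]
\textbf{Mathematics Subject Classification (2020):} 26E25, 46A55, 49J53, 49N15, 90C48.
\end{abstract}

\section{Introduction}\label{sec:intro}

The calculus of conjugates expresses the conjugate of a composite convex function through the conjugates of its parts. In the rules for sums and compositions, one inequality always holds. The other amounts to the absence of a duality gap and needs a hypothesis. The classical hypotheses are collected in \citet[Section~2.8]{zalinescu}.

The same question arises for functions whose values lie in a complete lattice of sets, for which conjugates were introduced by \citet{hamel}; see also \citet{survey}. For the composition of two such functions, \citet[Theorem~3.8]{ararat} gives a formula of the form
\[
\varphi^\ast_{F\circ G,z^\ast}(x^\ast)=\inf_{y^\ast}\of{\varphi^\ast_{G,y^\ast}(x^\ast)+\varphi^\ast_{F,z^\ast}(y^\ast)},
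\]
where $\varphi$ denotes linear scalarization. It is assumed there that the dual ordering cone of the intermediate space has a weak*-compact convex generator, and that the scalarizations of $G$ are unbounded below or strictly decreasing. These assumptions do not involve $F$. They describe inner functions $G$ for which the formula holds with every convex scalarly lower semicontinuous outer function. We call such inner functions \emph{universal}.

Most other results impose conditions on the pair of functions. \citet[Theorem~5.3]{nam} prove a set-valued chain rule under generalized interiority or polyhedrality. For single-valued inner functions, \citet{bgw} use a closedness condition, and \citet{vielma} gives a recent finite-dimensional treatment. Conditions of these kinds make the infimum a minimum. Without attainment, \citet[Theorem~3.2]{bby} characterize the sum rule for given functions by a closure property of the sum of their $\varepsilon$-subdifferentials.

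The work closest to ours is \citet{ev}. For ordinary convex programs in Euclidean spaces, they characterize the objectives that have no duality gap under any constraints, and the feasible sets that have none under any objective. The use of the boundary rays of \citet{galeklee} for this purpose is theirs. A sufficient condition on the constraints in locally convex spaces appears in \citet{evgeneral}. Related infinite-dimensional results concern strict separation from all disjoint closed convex sets in reflexive spaces \citep{etz} and the necessity of interiority conditions in Banach spaces \citep{et}.

In this paper, we characterize the universal functions (Theorem~\ref{thm:main}). The criterion is stated in terms of $G$ alone and involves no conjugates. In Fr\'echet spaces, it requires neither reflexivity nor interior points, and $G$ need not be closed. Ararat's theorem, after two corrections that it needs (Remark~\ref{rem:corrections}), falls within the case of an open range. Whenever the range is not algebraically open, the infimum is unattained for some $F$, so that no condition yielding attainment can prove universality. We determine the ordering cones in Banach spaces that admit universal functions with non-open ranges (Corollary~\ref{cor:banach}). We also exhibit a universal function whose range is closed, has empty interior, and is not weakly compact (Example~\ref{ex:c0}). The proof of the main result goes through a characterization of the convex functions that have no Fenchel duality gap with any closed convex partner (Theorem~\ref{thm:scalar}).

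Section~\ref{sec:prelim} fixes the notation and lists the known results that we use. Section~\ref{sec:comp} contains the main theorem and its consequences. The main theorem is proved in Section~\ref{sec:proof}, and Section~\ref{sec:conc} indicates what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\X,\Y,\Z$ are Hausdorff locally convex real linear spaces with topological duals $\X^\ast,\Y^\ast,\Z^\ast$. A \emph{Fr\'echet space} is a complete metrizable space of this kind. A convex set containing $0$ is \emph{absorbing} if it contains a positive multiple of every vector. A space is \emph{barrelled} if every closed convex absorbing set is a neighborhood of $0$; Fr\'echet spaces are barrelled. We write $[y^0,y^1)\coloneqq\{(1-t)y^0+ty^1\mid 0\leq t<1\}$. A \emph{ray} is a set $\{y^0+ty\mid t\geq0\}$ with $y\neq0$.

\subsection{Extended real-valued functions}

For $\rho\colon\Y\to[-\infty,+\infty]$, let $\dom(\rho)\coloneqq\{\rho<+\infty\}$ and
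\[
\rho^\ast(y^\ast)\coloneqq\sup_{y\in\Y}\of{\ip{y^\ast,y}-\rho(y)},\qquad
\rho^{\ast\ast}(y)\coloneqq\sup_{y^\ast\in\Y^\ast}\of{\ip{y^\ast,y}-\rho^\ast(y^\ast)}.
\]
The function is \emph{proper} if its domain is nonempty and it never equals $-\infty$. We denote by $\Gamma(\Y)$ the set of proper lower semicontinuous convex functions on $\Y$. They are also weakly lower semicontinuous.

\begin{lemma}\label{lem:facts}
\citep[Sections~2.2,~2.3]{zalinescu} Let $\rho\colon\Y\to[-\infty,+\infty]$ be convex.
\begin{enumerate}[(i)]
\item If $\rho$ is finite and lower semicontinuous at some point, then $\rho^{\ast\ast}$ belongs to $\Gamma(\Y)$ and is the lower semicontinuous hull of $\rho$. In particular, $\rho$ is proper.
\item If $\rho$ is bounded above on a nonempty open set, then either $\rho=-\infty$ on $\inte\dom(\rho)$, or $\rho$ is proper and continuous on $\inte\dom(\rho)$.
\item If $\Y$ is barrelled and $\rho\in\Gamma(\Y)$, then $\rho$ is continuous on $\inte\dom(\rho)$.
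\end{enumerate}
\end{lemma}

Let $g\colon\Y\to[-\infty,+\infty]$ be convex, let $f\in\Gamma(\Y)$, and suppose that their domains meet. The primal and dual values of the pair are
\[
p(g,f)\coloneqq\inf_{y\in\dom(g)\cap\dom(f)}\of{g(y)+f(y)},\qquad
d(g,f)\coloneqq\sup_{y^\ast\in\Y^\ast}\of{-g^\ast(-y^\ast)-f^\ast(y^\ast)}.
\]
We always have $d(g^{\ast\ast},f)=d(g,f)\leq p(g,f)<+\infty$.

\begin{theorem}\label{thm:fenchel}
\citep[Theorem~2.8.7]{zalinescu} We have $p(g,f)=d(g,f)$, and the supremum is attained, in each of the following cases:
\begin{enumerate}[(i)]
\item $g$ is proper and continuous at a point of $\dom(g)\cap\dom(f)$.
\item $\Y$ is a Fr\'echet space, $g\in\Gamma(\Y)$, and $\dom(g)-\dom(f)$ is absorbing.
\end{enumerate}
\end{theorem}

For proper $g$, the convex function
\begin{equation}\label{eq:value}
v(u)\coloneqq\inf_{y\in\Y}\of{g(y)+f(y+u)},\quad u\in\Y,
\end{equation}
has conjugate $v^\ast(y^\ast)=g^\ast(-y^\ast)+f^\ast(y^\ast)$. Therefore,
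\begin{equation}\label{eq:gap}
p(g,f)=v(0),\qquad d(g,f)=v^{\ast\ast}(0)\leq\liminf_{u\to0}v(u).
\end{equation}
By Lemma~\ref{lem:facts}(i), if $d(g,f)<p(g,f)$, then $v$ is not lower semicontinuous at $0$.

\subsection{Complete lattices of sets}

Let $\Z$ be preordered by a closed convex cone $\Z_+$, and let $\Z_+^+$ consist of the elements of $\Z^\ast$ that are nonnegative on $\Z_+$. We use the two families
\[
\P_+(\Z)\coloneqq\{A\subseteq\Z\mid A=A+\Z_+\},\qquad
\G_+(\Z)\coloneqq\{A\subseteq\Z\mid A=\cl\co(A+\Z_+)\},
\]
which are complete lattices under $\supseteq$. For $A\subseteq\Z$, $z^\ast\in\Z^\ast$, and $r\in[-\infty,+\infty]$, put
\[
\sigma_A(z^\ast)\coloneqq\inf_{z\in A}\ip{z^\ast,z},\qquad H(z^\ast,r)\coloneqq\{z\in\Z\mid\ip{z^\ast,z}\geq r\}.
\]
The indicator function $I_A$ equals $0$ on $A$ and $+\infty$ elsewhere. The same notation applies to $\Y$ with a closed convex cone $\Y_+$. The choice $\Y_+=\{0\}$ is allowed, and then $\P_+(\Y)$ contains all subsets of $\Y$.

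\subsection{Set-valued functions}

A function $R\colon\X\to\P_+(\Z)$ is \emph{convex} or \emph{closed} if its graph $\gr(R)\coloneqq\{(x,z)\mid z\in R(x)\}$ is so. It is \emph{proper} if its graph is nonempty and none of its values is $\Z$. Its \emph{scalarizations} are the functions $\varphi_{R,z^\ast}(x)\coloneqq\sigma_{R(x)}(z^\ast)$, which are convex when $R$ is convex. If they are lower semicontinuous for all $z^\ast\in\Z_+^+\setminus\{0\}$, then $R$ is \emph{scalarly lower semicontinuous}. We put
\[
\Z_R^\ast\coloneqq\{z^\ast\in\Z_+^+\setminus\{0\}\mid\varphi_{R,z^\ast}\text{ is proper}\}.
\]
The \emph{(negative) conjugate} of $R$ is given by $-R^\ast(x^\ast,z^\ast)=H(z^\ast,-\varphi^\ast_{R,z^\ast}(x^\ast))$. In terms of scalarizations, the biconjugation theorem reads as follows.

\begin{theorem}\label{thm:FM}
\citep[Theorem~2]{hamel} If $R\colon\X\to\P_+(\Z)$ is proper, closed, and convex, then
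\[
R(x)=\bigcap_{x^\ast\in\X^\ast,\ z^\ast\in\Z_R^\ast}H\of{z^\ast,\ip{x^\ast,x}-\varphi^\ast_{R,z^\ast}(x^\ast)},\quad x\in\X.
\]
\end{theorem}

\section{Set-valued compositions}\label{sec:comp}

We assume that $\Z_+\neq\Z$, so that $\Z_+^+\neq\{0\}$. Let $G\colon\X\to\P_+(\Y)$ be a convex function with nonempty graph. Its range and the scalarizations of its inverse are denoted by
\[
C\coloneqq\bigcup_{x\in\X}G(x),\qquad g_{x^\ast}(y)\coloneqq\inf\{-\ip{x^\ast,x}\mid x\in\X,\ y\in G(x)\},\quad x^\ast\in\X^\ast,\ y\in\Y.
\]
Each $g_{x^\ast}$ is convex with domain $C$. We have $g_0=I_C$ and $C+\Y_+=C$.

Following \citet{ararat}, the composition of $F\colon\Y\to\G_+(\Z)$ with $G$ is
\[
F\circ G(x)\coloneqq\cl\co\bigcup_{y\in G(x)}F(y),\quad\text{so that}\quad
\varphi_{F\circ G,z^\ast}(x)=\inf_{y\in G(x)}\varphi_{F,z^\ast}(y).
\]
We call a pair $(F,z^\ast)$ \emph{admissible} if $F\colon\Y\to\G_+(\Z)$ is convex and scalarly lower semicontinuous, and $z^\ast\in\Z^\ast_{F\circ G}$. We call $G$ \emph{universal} if
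\begin{equation}\label{eq:formula}
\varphi^\ast_{F\circ G,z^\ast}(x^\ast)=\inf_{y^\ast\in\Y_G^\ast\cup\{0\}}\of{\varphi^\ast_{G,y^\ast}(x^\ast)+\varphi^\ast_{F,z^\ast}(y^\ast)}
\end{equation}
for every admissible pair $(F,z^\ast)$ and every $x^\ast\in\X^\ast$. We first translate \eqref{eq:formula} into a statement on $\Y$.

\begin{proposition}\label{prop:reduction}
Let $x^\ast\in\X^\ast$.
\begin{enumerate}[(i)]
\item Let $(F,z^\ast)$ be admissible and $f\coloneqq\varphi_{F,z^\ast}$. Then, $f\in\Gamma(\Y)$ and $\dom(f)$ meets $C$. The left side of \eqref{eq:formula} is $-p(g_{x^\ast},f)$, and the right side is $-d(g_{x^\ast},f)$.
\item Let $f\in\Gamma(\Y)$ have a closed domain that meets $C$, and suppose that $p(g_{x^\ast},f)>-\infty$. Then, $f=\varphi_{F,z^\ast}$ for some admissible pair $(F,z^\ast)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $\varphi_{F\circ G,z^\ast}$ takes a finite value, $f$ is finite at a point of $C$. Hence, $f\in\Gamma(\Y)$ by Lemma~\ref{lem:facts}(i). Taking the supremum over $x$ first, we get
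\begin{align*}
\varphi^\ast_{F\circ G,z^\ast}(x^\ast)&=\sup_{(x,y)\in\gr(G)}\of{\ip{x^\ast,x}-f(y)}=-p(g_{x^\ast},f),\\
\varphi^\ast_{G,y^\ast}(x^\ast)&=\sup_{(x,y)\in\gr(G)}\of{\ip{x^\ast,x}-\ip{y^\ast,y}}=g_{x^\ast}^\ast(-y^\ast).
\end{align*}
If $y^\ast\notin\Y_G^\ast\cup\{0\}$, then $\varphi_{G,y^\ast}$ takes the value $-\infty$ and its conjugate is identically $+\infty$. Thus, the infimum in \eqref{eq:formula} may be taken over $\Y^\ast$.

(ii) Choose $z^\ast\in\Z_+^+\setminus\{0\}$ and let $F(y)\coloneqq H(z^\ast,f(y))$. This function is convex, and $\varphi_{F,\lambda z^\ast}=\lambda f$ for $\lambda>0$. Its scalarization by any other nonzero functional equals $-\infty$ on the closed set $\dom(f)$ and $+\infty$ elsewhere. Hence, $F$ is scalarly lower semicontinuous. Finally, $\varphi_{F\circ G,z^\ast}$ has nonempty domain and dominates $\ip{x^\ast,\cdot}+p(g_{x^\ast},f)$, so it is proper.
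\end{proof}

Our criterion uses two notions that make sense for every nonempty convex set $C\subseteq\Y$. A convex set $A\subseteq\Y$ \emph{touches} $C$ if $A\cap C\neq\emptyset$ and there is $u\in\Y$ with
\begin{equation}\label{eq:touch}
(A+tu)\cap C=\emptyset\quad\text{for every }t>0.
\end{equation}
Equivalently, $C-A$ contains $0$ but is not absorbing. A net $(y^i)_{i\in I}$ in $C$ is a \emph{boundary net} of $C$ if at least one of the following holds:
\begin{enumerate}
\item[(B1)] Some $y^\ast\in\Y^\ast\setminus\{0\}$ attains its infimum over $C$, and $\ip{y^\ast,y^i}\to\sigma_C(y^\ast)$.
\item[(B2)] The set $\cl\co\{y^i\mid i\in I\}$ touches $C$.
\end{enumerate}

\begin{assumption}\label{asmp}
The function $G$ and its range $C$ have the following properties:
\begin{enumerate}[(a)]
\item For each $x^\ast\in\X^\ast$, the function $g_{x^\ast}$ is lower semicontinuous at every point of $C$.
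\item $[y^0,y^1)\subseteq C$ whenever $y^0\in C$ and $y^1\in\cl C$.
\item Every boundary net of $C$ has a weak cluster point in $\Y$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:asmp}
\begin{enumerate}[(i)]
\item Condition (b) is automatic if $C$ is closed or open.
\item If $\inte C\neq\emptyset$ or $\dim\Y<\infty$, then (B2) implies (B1). Indeed, if $A$ touches $C$, then separation gives a nonzero $y^\ast$ that is nonnegative on $C-A$, and this functional equals $\sigma_C(y^\ast)$ on $A\cap C$. In particular, an open set has no boundary nets.
\item Under (c), no ray contained in $C$ touches $C$. Otherwise, equally spaced points of the ray would form a boundary net without a weak cluster point.
\end{enumerate}
\end{remark}

\begin{lemma}\label{lem:interior}
If $\Y$ is barrelled, $\Y_+\neq\{0\}$, and Assumption~\ref{asmp} holds, then $\inte C\neq\emptyset$.
\end{lemma}

\begin{proof}
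Let $y^0\in C$, $k\in\Y_+\setminus\{0\}$, and $u\in\Y$. The ray $y^0+\R_+k$ lies in $C$ and hence does not touch $C$. So $y^0+sk+tu\in C$ for some $s\geq0$ and $t>0$. With $\lambda\coloneqq1/(1+s)$, we obtain
\[
y^0+k+\lambda tu=(1-\lambda)y^0+\lambda(y^0+sk+tu)+\lambda k\in C.
\]
Thus, $\cl C-y^0-k$ is absorbing, and $\cl C$ has nonempty interior. By (b), $\frac12(y^0+\cl C)\subseteq C$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $G\colon\X\to\P_+(\Y)$ be a convex set-valued function with nonempty graph.
\begin{enumerate}[(i)]
\item Suppose that $\Y$ is a Fr\'echet space, or that $\Y$ is barrelled and $\Y_+\neq\{0\}$, or that some value of $G$ has nonempty interior. If Assumption~\ref{asmp} holds, then $G$ is universal. In particular,
\[
-(F\circ G)^\ast(x^\ast,z^\ast)=\bigcap_{y^\ast\in\Y_G^\ast\cup\{0\}}H\of{z^\ast,-\varphi^\ast_{G,y^\ast}(x^\ast)-\varphi^\ast_{F,z^\ast}(y^\ast)}
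\]
for every admissible pair $(F,z^\ast)$ and every $x^\ast\in\X^\ast$.
\item Suppose that $\Y$ is complete. If $G$ is universal, then Assumption~\ref{asmp} holds.
\end{enumerate}
Consequently, Assumption~\ref{asmp} is equivalent to universality if $\Y$ is a Fr\'echet space, and also if $\Y$ is complete and $\inte\Y_+\neq\emptyset$.
\end{theorem}

We postpone the proof to Section~\ref{sec:proof} and turn to the consequences. The first one locates the theorem of \citet{ararat} within this result.

\begin{corollary}\label{cor:ararat}
Suppose that $\Y_+^+\setminus\{0\}=\bigcup_{\lambda>0}\lambda\B$ for a convex weak*-compact set $\B$, and that no function $\varphi_{G,y^\ast}$ with $y^\ast\in\B$ attains a finite minimum. Then, $C$ is open in the Mackey topology, $G$ is universal, and the infimum in \eqref{eq:formula} is attained.
\end{corollary}

\begin{proof}
Admissibility and \eqref{eq:formula} depend on the topology of $\Y$ only through $\Y^\ast$, so we may use the Mackey topology. Since $0\notin\B$, there is $e\in\Y$ with $\ip{y^\ast,e}\geq1$ for all $y^\ast\in\B$. The polar $U$ of the weak*-compact set $\co(\B\cup-\B)$ is a neighborhood of $0$, and $e+U\subseteq\Y_+$ by the bipolar theorem. Hence, every nonempty value of $G$ has nonempty interior.

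Suppose that $y^0\in G(x^0)\setminus\inte C$. Then, some nonzero $y^\ast$ attains its infimum over $C$ at $y^0$. Since $C+\Y_+=C$, we may take $y^\ast\in\B$. Now $\varphi_{G,y^\ast}$ attains a finite minimum at $x^0$, a contradiction. So $C$ is open, which gives (b) and (c). As $g_{x^\ast}\leq-\ip{x^\ast,x}$ on $G(x)$, Lemma~\ref{lem:facts}(ii) shows that $g_{x^\ast}$ is either $-\infty$ on $C$ or proper and continuous on $C$. This gives (a), and Theorem~\ref{thm:main}(i) applies. Attainment is trivial in the first case and follows from Theorem~\ref{thm:fenchel}(i) in the second.
\end{proof}

\begin{remark}\label{rem:corrections}
A function that is unbounded below or strictly decreasing has no finite minimum. Thus, Corollary~\ref{cor:ararat} covers both alternatives of \citet[Assumption~3.6]{ararat}, without any semicontinuity of $G$. It departs from the printed statement of \citet[Theorem~3.8]{ararat} in two respects, and both changes are needed.
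\begin{enumerate}[(i)]
\item We allow $y^\ast=0$ in \eqref{eq:formula}. Let $\X=\Y=\Z=\R$ with the usual order, $G(x)=[-x,+\infty)$, $F\equiv\R_+$, $z^\ast=1$, and $x^\ast=0$. The left side of \eqref{eq:formula} is $0$, whereas every $y^\ast\neq0$ contributes $+\infty$. On the other hand, the sum in \eqref{eq:formula} is convex in $y^\ast$, so $0$ can be omitted whenever the sum is finite somewhere on the cone $\Y_G^\ast$.
\item We require $0\notin\B$. Let $\X=\Y=\ell^2$, $\Y_+=\ell^2_+$, and $G(x)=(2^{-n}x_n)_{n\in\N}+\ell^2_+$. The positive part of the unit ball is a convex weak*-compact generator of $\Y_+^+$. For $y^\ast\in\Y_+^+\setminus\{0\}$, the function $\varphi_{G,y^\ast}$ is continuous, linear, and unbounded below. The range $C$ is dense and contains $0$, but it contains no positive multiple of $(-1/n)_{n\in\N}$. So Assumption~\ref{asmp}(b) fails, and $G$ is not universal.
\end{enumerate}
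\end{remark}

\begin{remark}\label{rem:attain}
Suppose that $C$ is not algebraically open, that is, $y^0+tu\notin C$ for some $y^0\in C$, some $u\in\Y$, and all $t>0$. Then, the infimum in \eqref{eq:formula} is unattained or differs from the left side for some admissible pair. To see this, let $f(y^0+tu)\coloneqq-\sqrt t$ for $t\in[0,1]$ and $f\coloneqq+\infty$ elsewhere. We have $p(g_0,f)=0$, so Proposition~\ref{prop:reduction}(ii) applies. A functional $y^\ast$ with $g_0^\ast(-y^\ast)+f^\ast(y^\ast)=0$ would satisfy $f^\ast(y^\ast)\leq\ip{y^\ast,y^0}$, that is, $t\ip{y^\ast,u}+\sqrt t\leq0$ on $[0,1]$. This is impossible. For such ranges, universality cannot follow from a chain rule with an attained infimum.
\end{remark}

In finite dimensions, the criterion takes a form in the spirit of \citet{ev}.

\begin{corollary}\label{cor:finite}
Let $\Y=\R^m$. Then, $G$ is universal if and only if Assumption~\ref{asmp}(a),(b) hold and $C\setminus\inte C$ contains no ray.
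\end{corollary}

\begin{proof}
A ray in $C\setminus\inte C$ lies in a supporting hyperplane of $C$. Hence, it touches $C$ and violates (c). Conversely, suppose that (b) holds and that a boundary net $(y^i)$ has no cluster point, so that $\|y^i\|\to\infty$. By Remark~\ref{rem:asmp}(ii), it satisfies (B1) with some $y^\ast$, which is minimized over $C$ at some $y^0$. Let $y$ be a cluster point of $(y^i-y^0)/\|y^i-y^0\|$. Then, $\ip{y^\ast,y}=0$ and $y^0+\R_+y\subseteq\cl C$. By (b), this ray lies in $C\setminus\inte C$.
\end{proof}

For instance, $G(x)=(e^x,e^{-x})+\R^2_+$, $x\in\R$, is universal. Its range $\{y\in\R^2_+\mid y_1y_2\geq1\}$ is closed and has no ray in its boundary, and $y\in G(x)$ means $-\log y_2\leq x\leq\log y_1$, which gives (a). Corollary~\ref{cor:ararat} does not apply to this function.

The next result shows how the ordering cone decides whether non-open ranges can occur. A cone $\Y_+$ in a Banach space is \emph{well-based} if there is $e^\ast\in\Y^\ast$ with $\ip{e^\ast,k}\geq\|k\|$ for all $k\in\Y_+$. The cones $\R^m_+$ and $L^1_+$ are well-based. The cone $L^p_+$ of an infinite-dimensional $L^p$ space with $1<p\leq\infty$ is not, since the sum of $n$ disjoint positive unit vectors has norm $n^{1/p}$.

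\begin{corollary}\label{cor:banach}
Let $\Y\neq\{0\}$ be a Banach space.
\begin{enumerate}[(i)]
\item Suppose that $\Y_+$ is not well-based, $\X$ is a Banach space, and $G$ is closed. Then, $G$ is universal if and only if $C$ is open.
\item If $\Y_+$ is well-based, then there is a closed, convex, scalarly lower semicontinuous, universal function $G\colon\R\to\G_+(\Y)$ whose range is not algebraically open.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The sufficiency is classical. If $C$ is open and $y\in G(x)$, then $G$ maps neighborhoods of $x$ to neighborhoods of $y$ by the Robinson--Ursescu theorem \citep[Section~1.3]{zalinescu}. So each $g_{x^\ast}$ is bounded above near $y$, and Assumption~\ref{asmp} follows from Lemma~\ref{lem:facts}(ii) and Remark~\ref{rem:asmp}.

Conversely, let $G$ be universal. Since $\Y_+\neq\{0\}$, Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:interior} give $\inte C\neq\emptyset$. Suppose that $y^0\in C\setminus\inte C$. Then, some $y^\ast\in\Y_+^+\setminus\{0\}$ attains its infimum over $C$ at $y^0$. As $\Y_+$ is not well-based, there are $k^n\in\Y_+$ with $\|k^n\|=n$ and $\ip{y^\ast,k^n}\leq1/n$. By the uniform boundedness principle, some element of $\Y^\ast$ tends to $+\infty$ along a subsequence of $(y^0+k^n)$. This subsequence satisfies (B1) and has no weak cluster point, which contradicts (c).

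(ii) Take $e^\ast\neq0$ as in the definition. Let $\phi(t)\coloneqq\sqrt{1+t^2}-1$ and
\[
D\coloneqq\{y\in\Y\mid\ip{e^\ast,y}\geq\phi(\|y\|)\},\qquad
G(x)\coloneqq\begin{cases}\frac{x}{1+x}D&\text{if }x\geq1,\\ \emptyset&\text{if }x<1.\end{cases}
\]
Since $\phi$ is convex, increasing, and $1$-Lipschitz on $\R_+$, we have $0\in D\in\G_+(\Y)$. Since $x/(1+x)$ is continuous and concave, $G$ is closed, convex, and scalarly lower semicontinuous. Its graph has the form $\{(x,y)\mid x\geq\rho(y)\}$, where $\rho$ is therefore lower semicontinuous. On $C$, we have $g_{x^\ast}=-x^\ast\rho$ for $x^\ast\leq0$ and $g_{x^\ast}=-\infty$ for $x^\ast>0$. This gives (a).

The strict convexity of $\phi$ yields $sy\in\inte D$ for $y\in D\setminus\{0\}$ and $s\in(0,1)$. Hence, $C=\{0\}\cup\inte D$, and (b) holds. Since $\phi'(0)=0$, the set $C$ contains a positive multiple of every $y$ with $\ip{e^\ast,y}>0$; in particular, $\inte C\neq\emptyset$. A nonzero functional can attain its infimum over $C$ only at $0$, and then it must be a positive multiple of $e^\ast$. Thus, every boundary net satisfies $\phi(\|y^i\|)\leq\ip{e^\ast,y^i}\to0$ and converges to $0$. This gives (c), so $G$ is universal. As $0\in C\subseteq\{e^\ast\geq0\}$, the range is not algebraically open.
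\end{proof}

For the trivial order, a universal function may have a range with neither interior points nor weak compactness.

\begin{example}\label{ex:c0}
Let $\Y=c_0$ and $\Y_+=\{0\}$. Put $t_m(y)\coloneqq\sup_{k\geq m}|y_k|$ and
\[
q_n(y)\coloneqq\sum_{m\geq n}2^{n-m-1}t_m(y)^2,\qquad C\coloneqq\{y\in c_0\mid y_n\geq q_n(y)\text{ for all }n\geq1\}.
\]
The set $C$ is closed and convex. Its elements satisfy $t_n(y)^2\leq2y_n$, so they are nonnegative and have norm at most $2$. In particular, $\inte C=\emptyset$. The vectors $s^k=(1,\dots,1,0,\dots)$ with $k$ ones belong to $C$ and have no weak cluster point. Nevertheless, $G\equiv C$ is universal. Conditions (a) and (b) are clear, and we verify (c).

Let $(y^i)$ be a boundary net. Under (B1), let $y^0$ minimize $y^\ast$ over $C$. Under (B2), let $y^0$ be a member of the net, and let $A$ be the closed convex hull of the net. Suppose that, for some $\varepsilon\in(0,1)$, we have $\limsup_it_L(y^i)>2\varepsilon$ for all $L$. Choose $N$ with $t_N(y^0)\leq\varepsilon$, and let $\delta\coloneqq2^{-N-2}\varepsilon^2/6$. Whenever $L\geq N$ and $t_L(y^i)\geq2\varepsilon$, the midpoint $w$ of $y^0$ and $y^i$ satisfies
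\[
w_n-q_n(w)\geq2^{n-m-3}\of{t_m(y^i)-t_m(y^0)}^2\geq6\delta,\qquad n\leq L,\quad m=\max\{n,N\}.
\]
Let $u$ be supported in $\{1,\dots,L\}$ with $\|u\|\leq\delta$. Adding $u$ to $w$ increases each $q_n$ by at most $5\delta$ and does not affect the constraints with $n>L$. So $w+u\in C$. Hence, for each finitely supported $u$ with $\|u\|\leq\delta$, we have $\frac12(y^0+y^i)+u\in C$ for cofinally many $i$.

Under (B1), this forces $\ip{y^\ast,u}\geq0$ for all such $u$, so $y^\ast=0$. Under (B2), it makes $\cl(C-A)$ a neighborhood of $0$. As $C$ is bounded, Lemma~\ref{lem:frechet}(i) below, applied to $C-y^0$ and $A-y^0$, then shows that $C-A$ is a neighborhood of $0$. Both conclusions are contradictions. Therefore, $\lim_L\limsup_it_L(y^i)=0$, and a coordinatewise convergent subnet converges in norm.

Type (B2) cannot be dropped from the definition. Let $T\colon c_0\to c_0$ divide the $n$th coordinate by $n$ for even $n$ and fix the odd coordinates. The inequalities $t_n(y)^2\leq2y_n$ for odd $n$ show that $T(C)$ is closed. Since $T^\ast$ is injective, every net of type (B1) in $T(C)$ is the image of one in $C$, so it has a cluster point. However, $T$ is not onto, so $(Ts^k)$ is of type (B2) in $T(C)$. It has no weak cluster point, and $G\equiv T(C)$ is not universal.
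\end{example}

We end this section with the resulting dual representation.

\begin{corollary}\label{cor:dual}
Let $G$ be universal, and let $F\colon\Y\to\G_+(\Z)$ be convex and scalarly lower semicontinuous. If $F\circ G$ is proper and closed, then
\[
F\circ G(x)=\bigcap_{\substack{x^\ast\in\X^\ast,\ y^\ast\in\Y_G^\ast\cup\{0\},\\ z^\ast\in\Z^\ast_{F\circ G}}}H\of{z^\ast,\ip{x^\ast,x}-\varphi^\ast_{G,y^\ast}(x^\ast)-\varphi^\ast_{F,z^\ast}(y^\ast)},\quad x\in\X.
\]
\end{corollary}

\begin{proof}
The composition of convex set-valued functions is convex \citep[Proposition~3.2(ii)]{ararat}. It remains to insert \eqref{eq:formula} into Theorem~\ref{thm:FM}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We deduce Theorem~\ref{thm:main} from the following result about a single convex function.

\begin{theorem}\label{thm:scalar}
Let $g\colon\Y\to[-\infty,+\infty]$ be convex and finite at some point, and let $C\coloneqq\dom(g)$. Consider the following statements:
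\begin{enumerate}[(i)]
\item $p(g,f)=d(g,f)$ for every $f\in\Gamma(\Y)$ whose domain meets $C$.
\item $p(g,f)=d(g,f)$ for every $f\in\Gamma(\Y)$ whose domain is closed and meets $C$.
\item The three conditions below hold.
\begin{enumerate}
\item[(L)] $g=g^{\ast\ast}$ on $C$, and $[y^0,y^1)\subseteq C$ whenever $y^0\in C$ and $y^1\in\dom(g^{\ast\ast})$.
\item[(K)] For each $y^\ast\in\dom(g^\ast)$, every boundary net of $C$ on which $g-y^\ast$ is bounded above has a weak cluster point.
\item[(R)] For each $y^\ast\in\Y^\ast$, the function $g-y^\ast$ is unbounded on every ray in $C$ that touches $C$.
\end{enumerate}
\end{enumerate}
Then, (i) implies (ii). If $\Y$ is complete, then (ii) implies (iii). If $\Y$ is a Fr\'echet space or $g$ is bounded above on a nonempty open set, then (iii) implies (i).
\end{theorem}

Each of the three statements is unchanged when $g$ is translated or a continuous affine function is added to it. We prepare the proof with three lemmata. The first is a version of the double limit argument of \citet{grothendieck}. It uses Grothendieck's completeness theorem \citep[IV.6.2]{schaefer}: if $\Y$ is complete, then a linear functional on $\Y^\ast$ that is weak*-continuous on every equicontinuous set is given by an element of $\Y$.

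\begin{lemma}\label{lem:extract}
Let $\Y$ be complete, let $(a^i)_{i\in I}$ be a net in $\Y$ without a weak cluster point, and let $(s_i)_{i\in I}$ be a real net converging to $0$. Then, there are indices $i_1,i_2,\dots$ and an equicontinuous sequence $(y_n^\ast)$ in $\Y^\ast$ such that $s_{i_k}\to0$ and
\[
\ip{y_n^\ast,a^{i_k}}\geq1\quad\text{for }k\geq n,\qquad
\lim_{n\to\infty}\ip{y_n^\ast,a^{i_k}}=0\quad\text{for each }k.
\]
\end{lemma}

\begin{proof}
By Tychonoff's theorem, we may pass to a subnet for which $\xi(y^\ast)\coloneqq\lim_i\ip{y^\ast,a^i}$ exists in $[-\infty,+\infty]$ for every $y^\ast\in\Y^\ast$. If $\xi(y^\ast)=+\infty$ for some $y^\ast$, choose $i_k$ with $\ip{y^\ast,a^{i_k}}\geq k$ and $|s_{i_k}|\leq1/k$, and let $y_n^\ast\coloneqq y^\ast/n$.

Otherwise, $\xi$ is real-valued and linear. It is not given by an element of $\Y$, since that element would be a weak cluster point. Hence, $\xi$ fails to be weak*-continuous on some equicontinuous set $S$, which we may take to be absolutely convex. As $\frac12(S-S)=S$, continuity fails at $0$. After replacing $S$ by a multiple, every weak*-neighborhood of $0$ contains some $y^\ast\in S$ with $\xi(y^\ast)>1$.

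We now proceed by induction on $n$. First, choose $y_n^\ast\in S$ with $\xi(y_n^\ast)>1$ and $|\ip{y_n^\ast,a^{i_k}}|\leq1/n$ for $k<n$. Then, choose $i_n$ with $|s_{i_n}|\leq1/n$ and $\ip{y_m^\ast,a^{i_n}}>1$ for $m\leq n$.
\end{proof}

The next lemma turns a failure of compactness into a duality gap.

\begin{lemma}\label{lem:test}
Let $\Y$ be complete, and let $g$ be a proper convex function satisfying Theorem~\ref{thm:scalar}(ii). Let $A$ be a closed convex set that touches $C$, and let $u$ be as in \eqref{eq:touch}. Let $(y^i)$ be a net in $C$ such that $y^i+s_iu\in A$ for some real numbers $s_i\to0$. Suppose that, for some $y^\ast\in\Y^\ast$, the function $g-y^\ast$ is bounded below on $A$ and bounded above on the net. Then, the net has a weak cluster point.
\end{lemma}

\begin{proof}
We may assume that $y^\ast=0$ and $0\in A\cap C$. Let $m,M\in\R$ satisfy $g\geq m$ on $A$ and $g(y^i)\leq M$ for all $i$. Suppose that $(y^i)$ has no weak cluster point. Then, $a^i\coloneqq y^i+s_iu$ has none either. We apply Lemma~\ref{lem:extract} and write $a^k,y^k,s_k$ for the terms with index $i_k$. Define
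\[
E\coloneqq\cl\co\of{\{(0,1)\}\cup\{(a^k+u/k,0)\mid k\geq1\}}\subseteq\Y\times[0,1],\qquad h(y)\coloneqq\inf\{r\mid(y,r)\in E\}.
\]
The function $h$ is proper and convex. Since $[0,1]$ is compact, the projection from $\Y\times[0,1]$ onto $\Y$ preserves closedness. Hence, $h$ has a closed domain and closed lower-level sets.

We claim that
\begin{equation}\label{eq:claim}
(y,r)\in E,\ y\in C\quad\Longrightarrow\quad y\in A,\ r=1.
\end{equation}
Given such a pair, there is a net of finitely supported nonnegative sequences $(\lambda^j_k)_{k\geq1}$, each with sum at most $1$, such that
\[
\sum_k\lambda_k^j\to1-r,\qquad b^j+\tau_ju\to y,\qquad\text{where}\quad b^j\coloneqq\sum_k\lambda_k^ja^k\in A,\quad\tau_j\coloneqq\sum_k\frac{\lambda_k^j}{k}.
\]
Along a subnet, $\tau_j\to\tau\in[0,1]$. Then, $y\in(A+\tau u)\cap C$, and \eqref{eq:touch} forces $\tau=0$. Thus, $b^j\to y\in A$, and $\lambda_k^j\leq k\tau_j\to0$ for each fixed $k$. For every $n$, it follows that
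\[
\ip{y_n^\ast,y}=\lim_j\sum_{k\geq n}\lambda_k^j\ip{y_n^\ast,a^k}\geq\lim_j\sum_{k\geq n}\lambda_k^j=1-r.
\]
The equicontinuous sequence $(y_n^\ast)$ tends to $0$ at each $a^k$, and therefore on their closed linear span, which contains $y$. Hence, $r=1$, and \eqref{eq:claim} is proved.

Let $f\coloneqq Nh$ with $N>\max\{0,M-m\}$. Then, $f\in\Gamma(\Y)$ has a closed domain containing $0$, and \eqref{eq:claim} gives $p(g,f)\geq m+N>M$. On the other hand, $f(y^k+(s_k+1/k)u)=0$. So the function $v$ in \eqref{eq:value} satisfies $v((s_k+1/k)u)\leq M$ for all $k$. By \eqref{eq:gap}, we get $d(g,f)\leq M$, a contradiction.
\end{proof}

The last lemma replaces the separation theorem when there are no interior points. Part (i) is the usual series argument behind the Robinson--Ursescu theorem. Part (ii) adapts an idea from the theory of compactly epi-Lipschitzian convex sets \citep{blm}.

\begin{lemma}\label{lem:frechet}
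Let $P,Q$ be closed convex subsets of a Fr\'echet space $\Y$, both containing $0$. Then, $P-Q$ is a neighborhood of $0$ in each of the following cases:
\begin{enumerate}[(i)]
\item $\cl((P\cap U)-Q)$ is a neighborhood of $0$ for every convex neighborhood $U$ of $0$.
\item No nonzero element of $\Y^\ast$ is nonnegative on $P-Q$, and $P-Q+K$ is absorbing for some compact convex set $K$ containing $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(U_n)$ be a decreasing base of absolutely convex neighborhoods of $0$, and put $V_n\coloneqq U_n\cap\cl((P\cap U_n)-Q)$. Let $y\in\frac12V_1$ and $w^1\coloneqq2y$. Given $w^n\in V_n$, choose $a^n\in P\cap U_n$ and $b^n\in Q$ such that $w^{n+1}\coloneqq2(w^n-a^n+b^n)\in V_{n+1}$. Then,
\[
y=\sum_{k=1}^n2^{-k}a^k-\sum_{k=1}^n2^{-k}b^k+2^{-n-1}w^{n+1}.
\]
The first sums lie in $P$ and form a Cauchy sequence, so they converge to some $a\in P$. The second sums lie in $Q$ and converge to $a-y$. Hence, $y\in P-Q$.

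(ii) Let $U$ be a convex neighborhood of $0$ and $W\coloneqq(P\cap U)-Q$. Each point of $P-Q$ has a positive multiple in $W$, so the convex cone $\bigcup_nnW$ is dense by separation. Each point of $P-Q+K$ has a positive multiple in $W+K$, so $W+K$ is absorbing. Thus, $\cl(W+K)$ contains an open absolutely convex neighborhood $V$ of $0$. The open sets $nW+\frac12V$ increase and cover $\Y$. Therefore, $K\subseteq nW+\frac12V$ for some $n$.

Let $y^\ast\in\Y^\ast$ be at most $1$ on $W$, and let $s$ be its supremum over $V$. Then,
\[
s\leq1+\sup_{y\in K}\ip{y^\ast,y}<+\infty,\qquad\sup_{y\in K}\ip{y^\ast,y}\leq n+\frac s2.
\]
Hence, $s\leq2(n+1)$. The bipolar theorem gives $V\subseteq2(n+1)\cl W$, and (i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
The implication from (i) to (ii) is trivial.

\medskip
\noindent\textbf{(ii) implies (iii).} Let $\Y$ be complete. For $y^0\in C$ and $f=I_{\{y^0\}}$, statement (ii) says that $g(y^0)=g^{\ast\ast}(y^0)$. As $g$ takes a finite value, both $g^{\ast\ast}$ and $g$ are proper.

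Let $y^0\in C$, $y^1\in\dom(g^{\ast\ast})$, and $y^s\coloneqq(1-s)y^0+sy^1$. Suppose that $y^t\notin C$ for some $t\in(0,1)$. Then, $y^1\neq y^0$, and $y^s\notin C$ for $s\in[t,1]$. For $N>0$, let $f(y^s)\coloneqq-Ns$ for $s\in[0,1]$ and $f\coloneqq+\infty$ off this segment. With $m\in\R$ denoting the minimum of $g^{\ast\ast}$ on the segment, we have
\[
p(g,f)\geq m-Nt,\qquad d(g,f)=d(g^{\ast\ast},f)\leq p(g^{\ast\ast},f)\leq g^{\ast\ast}(y^1)-N.
\]
For large $N$, this contradicts (ii). So (L) holds.

To prove (K), note that $g-y^\ast$ is bounded below on $\Y$ when $y^\ast\in\dom(g^\ast)$. If the net satisfies (B1) with a functional $w^\ast$, apply Lemma~\ref{lem:test} with
\[
A=\{y\in\Y\mid\ip{w^\ast,y}=\sigma_C(w^\ast)\},\qquad\ip{w^\ast,u}=-1,\qquad s_i=\ip{w^\ast,y^i}-\sigma_C(w^\ast).
\]
If it satisfies (B2), apply the lemma with $A$ equal to its closed convex hull and $s_i=0$.

Finally, suppose that $g-y^\ast$ is bounded on a ray $A=y^0+\R_+y\subseteq C$ that touches $C$. By Lemma~\ref{lem:test}, the sequence $(y^0+ky)_{k\geq1}$ has a weak cluster point, which is absurd. So (R) holds.

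\medskip
\noindent\textbf{(iii) implies (i).} By (L), we have $g^{\ast\ast}\in\Gamma(\Y)$, so $g$ has a continuous affine minorant. Let $f\in\Gamma(\Y)$ have a domain that meets $C$. After a translation, and after moving the minorant from $g$ to $f$, we may assume that
\[
0\in C\cap\dom(f),\qquad g\geq0.
\]
Suppose that $d(g,f)<p\coloneqq p(g,f)$. In particular, $p$ is finite.

\emph{Step 1: Passing to $g^{\ast\ast}$.} Let $y\in\dom(g^{\ast\ast})\cap\dom(f)$ and $t\in(0,1)$. By (L), we have $ty\in C$ and
\[
p\leq(g^{\ast\ast}+f)(ty)\leq(1-t)(g^{\ast\ast}+f)(0)+t(g^{\ast\ast}+f)(y).
\]
Letting $t\uparrow1$, we obtain
\begin{equation}\label{eq:lower}
g^{\ast\ast}+f\geq p\quad\text{on }\Y.
\end{equation}
Thus, the pair $(g^{\ast\ast},f)$ also has a duality gap.

\emph{Step 2: A rescaled net.} The function $v$ in \eqref{eq:value} is not lower semicontinuous at $0$. So there are $\varepsilon>0$ and nets $(y^i)$ in $C$ and $u^i\to0$ with
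\begin{equation}\label{eq:net}
g(y^i)+f(y^i+u^i)\leq p-\varepsilon.
\end{equation}
If $\Y$ is metrizable, we take them to be sequences. Put
\[
\theta_i\coloneqq\frac1{1+g(y^i)}\in(0,1],\qquad\tilde y^i\coloneqq\theta_iy^i\in C,\qquad\tilde u^i\coloneqq\theta_iu^i\to0.
\]
Since $\theta_ig(y^i)=1-\theta_i$, convexity and \eqref{eq:net} give, for $0\leq t\leq1/\theta_i$,
\begin{equation}\label{eq:scaled}
\begin{aligned}
g(t\tilde y^i)&\leq(1-t\theta_i)g(0)+t(1-\theta_i),\\
f(t\tilde y^i+t\tilde u^i)&\leq(1-t\theta_i)f(0)+t\theta_ip-t(1-\theta_i).
\end{aligned}
\end{equation}
Taking $t=1$, we find $c>\max\{g(0),f(0)\}$ with $g(\tilde y^i)\leq c$ and $f(\tilde y^i+\tilde u^i)\leq c$ for all $i$.

\emph{Step 3: $(\tilde y^i)$ is a boundary net, and $C-\dom(f)$ is not absorbing.}

\textbf{Case 1:} Some nonzero $y^\ast\in\Y^\ast$ is nonnegative on $C$ and nonpositive on $\dom(f)$. Then, $C-\dom(f)$ is not absorbing, $y^\ast$ attains its infimum over $C$ at $0$, and
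\[
0\leq\ip{y^\ast,\tilde y^i}\leq-\ip{y^\ast,\tilde u^i}\to0.
\]
So (B1) holds. This case always occurs when $g$ is bounded above on a nonempty open set. Indeed, $\dom(f)$ then misses the nonempty set $\inte C$ by Lemma~\ref{lem:facts}(ii) and Theorem~\ref{thm:fenchel}(i). Hence, $\dom(f)$ and $C$ are separated by a closed hyperplane, which passes through their common point $0$.

\textbf{Case 2:} There is no such functional. Then, $\Y$ is a Fr\'echet space and the nets are sequences. By Step~1 and Theorem~\ref{thm:fenchel}(ii), the set $\dom(g^{\ast\ast})-\dom(f)$ is not absorbing. Neither is its subset $C-\dom(f)$. Let
\[
P\coloneqq\{g^{\ast\ast}\leq c\},\qquad Q\coloneqq\{f\leq c\},\qquad K\coloneqq\cl\co\of{\{0\}\cup\{\tilde u^i\mid i\in\N\}}.
\]
The set $P-Q$ is not a neighborhood of $0$. The set $K$ is compact, being the closed convex hull of a compact set in a complete space. By the choice of $c$, all sufficiently small positive multiples of a given point of $C$ lie in $P$, and likewise for $\dom(f)$ and $Q$. Hence, no nonzero element of $\Y^\ast$ is nonnegative on $P-Q$. By Lemma~\ref{lem:frechet}(ii), the set $P-Q+K$ is not absorbing. Every point of $C-Q+K$ has a positive multiple in $P-Q+K$, so $C-Q+K$ is not absorbing either. The closed convex set $Q-K$ contains every $\tilde y^i$, and hence their closed convex hull $A$. Thus, $C-A$ is not absorbing, and (B2) holds.

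\emph{Step 4: The limit.} We have $0\in\dom(g^\ast)$ and $g(\tilde y^i)\leq c$. By (K), we may pass to a subnet along which $\tilde y^i\to\tilde y$ weakly and $\theta_i\to\theta\in[0,1]$.

If $\theta>0$, then both $y^i$ and $y^i+u^i$ converge weakly to $\tilde y/\theta$. Weak lower semicontinuity and \eqref{eq:net} give $(g^{\ast\ast}+f)(\tilde y/\theta)\leq p-\varepsilon$, which contradicts \eqref{eq:lower}.

If $\theta=0$, then \eqref{eq:scaled} eventually applies to each fixed $t\geq0$. Weak lower semicontinuity gives
\[
g^{\ast\ast}(t\tilde y)\leq g(0)+t,\qquad f(t\tilde y)\leq f(0)-t,\qquad t\geq0.
\]
The second inequality shows that $\tilde y\neq0$ and $\R_+\tilde y\subseteq\dom(f)$. By the first inequality and (L), this ray lies in $C$, and $g=g^{\ast\ast}$ on it. It touches $C$ because $C-\dom(f)$ is not absorbing. Using \eqref{eq:lower}, we obtain
\[
p-f(0)\leq g(t\tilde y)-t\leq g(0),\qquad t\geq0.
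\]
This contradicts (R) for any $y^\ast$ with $\ip{y^\ast,\tilde y}=1$. Hence, $p(g,f)=d(g,f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $x^\ast\in\X^\ast$ and $g\coloneqq g_{x^\ast}$. By Proposition~\ref{prop:reduction}(i), it suffices to show that $p(g,f)=d(g,f)$ for every $f\in\Gamma(\Y)$ whose domain meets $C$. If $g=-\infty$ on $C$, then both values are $-\infty$.

Otherwise, $g$ takes a finite value. By Assumption~\ref{asmp}(a) and Lemma~\ref{lem:facts}(i), the function $g^{\ast\ast}\in\Gamma(\Y)$ is the lower semicontinuous hull of $g$. It agrees with $g$ on $C$, and its domain lies in $\cl C$. Together with (b), this gives (L). Condition (c) implies (K), and it implies (R) by Remark~\ref{rem:asmp}(iii).

If $\Y$ is a Fr\'echet space, then Theorem~\ref{thm:scalar} applies directly. If some $G(x)$ has nonempty interior, it applies because $g\leq-\ip{x^\ast,x}$ on $G(x)$. If $\Y$ is barrelled and $\Y_+\neq\{0\}$, it applies because $g=g^{\ast\ast}$ is continuous on the nonempty set $\inte C$, by Lemmata~\ref{lem:interior} and~\ref{lem:facts}(iii). This proves \eqref{eq:formula}. The formula for $-(F\circ G)^\ast$ follows from $H(z^\ast,\sup_jr_j)=\bigcap_jH(z^\ast,r_j)$.

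(ii) Let $x^\ast\in\X^\ast$. If $g_{x^\ast}=-\infty$ on $C$, then it is lower semicontinuous at each point of $C$. Otherwise, let $f\in\Gamma(\Y)$ have a closed domain that meets $C$. The equality $p(g_{x^\ast},f)=d(g_{x^\ast},f)$ is trivial if the left side is $-\infty$, and it follows from universality and Proposition~\ref{prop:reduction} if not. By Theorem~\ref{thm:scalar}, $g_{x^\ast}$ satisfies (L) and (K). In particular, it agrees on $C$ with its lower semicontinuous minorant $g_{x^\ast}^{\ast\ast}$, which proves (a). For $x^\ast=0$, we have $g_0=I_C$ and $g_0^{\ast\ast}=I_{\cl C}$. Then, (L) gives (b), and (K) with $y^\ast=0$ gives (c).
\end{proof}

\begin{remark}\label{rem:fixed}
The proof also settles the problem for a single $x^\ast$. Let $\Y$ be a Fr\'echet space, or a complete space with $\inte\Y_+\neq\emptyset$. Then, \eqref{eq:formula} holds at $x^\ast$ for all admissible pairs if and only if $g_{x^\ast}=-\infty$ on $C$ or $g_{x^\ast}$ satisfies (L), (K), and (R). Rays in the boundary are allowed here, and the growth of the function along them matters. For example, with domain $\R_+\times\R$, the function $|y_2|$ violates (R), whereas $|y_2|-\log(1+|y_2|)$ satisfies all three conditions.
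\end{remark}

\section{Conclusion}\label{sec:conc}

We have identified the inner functions for which the conjugation formula holds with every convex scalarly lower semicontinuous outer function. The characterization is exact in all Fr\'echet spaces, in complete barrelled spaces with a nontrivial order, and in complete spaces with a solid cone. It does not cover every locally convex space, because necessity uses completeness and sufficiency uses barrelledness or interior points. In particular, we leave open the case of $L^\infty$ paired with $L^1$, which is of interest for set-valued risk measures.

\end{document}
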